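\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\Res}{\ensuremath{\mathsf{Res}}\xspace}
\newcommand{\tRes}[1]{\ensuremath{\mathsf{Res}^{*}(#1)}\xspace}
\newcommand{\tReslog}{\ensuremath{\mathsf{Res}^{*}(\mathsf{polylog})}\xspace}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\bf \Large From short \tReslog to narrow \Res at polynomial cost}
\centerline{(with asymptotically matching lower bounds on width and size)}
\bigskip
\bigskip

Lauria proved that a CNF of poly-logarithmic width has a quasi-polynomial \tReslog refutation exactly when it has a \Res refutation of poly-logarithmic width. Here we show that this equivalence also preserves size, up to an exponent arbitrarily close to one. For every fixed $\varepsilon>0$, a quasi-polynomial \tReslog refutation with $L$ leaves becomes a \Res refutation of poly-logarithmic width whose size is $L^{1+\varepsilon}$ times a poly-logarithmic factor.

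If only the width matters, we improve the bound $l\lceil\log L\rceil+\max\{k,l\}$ for simulating a $\tRes{l}$ refutation of a $k$-CNF to
$$
(1+o(1))\,\frac{l\log L}{\log l}+\max\{k,l\}\qquad\text{as $l\to\infty$.}
$$
The two results are the two ends of one trade-off. We prove matching lower bounds along this trade-off for $3$-CNFs, provided that $l$ is large and $L$ is at least a large power of the other parameters. In that range the leading constant $1$ above is optimal, and a simulation in width $O(l\log L)$ cannot have size polynomial in $L$ when $l$ is unbounded.

\section*{References to earlier work}

The equivalence and the bound $l\lceil\log L\rceil+\max\{k,l\}$ are from~\cite{lau13,lau18}. They extend the tree-like size-width relation of~\cite{bw01}. If width is not restricted, \Res is known to simulate $\tRes{l}$ polynomially~\cite{kra94,egm04}. Width has also been bounded through the space of $l$-DNF refutations, again with a factor $l$~\cite{flmnv15}, and the equivalence has been extended to further measures in~\cite{pr22}. We know of no earlier bound on width that is $o(l\log L)$, and of no earlier polynomial simulation for unbounded $l$ that keeps the width poly-logarithmic. The closest lower bounds that we know are the trade-off between size and width in general \Res due to Thapen~\cite{tha16}, and the quadratic gap between \Res width and cut-free sequent width in~\cite{pap23}.

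Several ingredients are borrowed. The two ways of eliminating a cut in Lemma~\ref{lmm:sim} are those of~\cite{lau13}; we add a biased choice between them and an analysis of size. Unequal weights on the two branches of a tree-like proof appear in~\cite{bgl13}. Our hard formulas combine the ordering principle~\cite{bg01} with indexing~\cite{rm99}. Projecting a refutation of a substituted formula follows~\cite{bn11}, and keeping a few random coordinates alive is in the spirit of~\cite{aln16}. Replacing an extension variable by a true literal of its clause is an idea from~\cite{ad08}.

\section*{Preliminaries}

Clauses and terms are sets of literals, and a DNF is a set of terms. We regard a clause as a DNF whose terms are single literals. For a term $T$, the clause $\neg T$ consists of the negations of its literals. Logarithms are in base $2$ unless written $\ln$, and $[n]=\{1,\ldots,n\}$.

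\medskip

\textbf{\Res}: lines are clauses, and a resolution step infers $A\vee B$ from $A\vee x$ and $B\vee\neg x$. The \emph{size} of a derivation is its number of resolution steps, so a refutation of size $S$ without unused lines has at most $2S+1$ clauses. Its \emph{width} is the largest number of literals in a line. We write $W(F)$ for the least width of a refutation of $F$.

\textbf{$\tRes{l}$}: as in~\cite{lau13}, a derivation is a binary tree of $l$-DNFs. Each leaf is a clause of $F$ or an axiom $T\vee\neg T$, and each internal vertex is a cut
$$
\frac{A\vee T\qquad B\vee\neg T}{A\vee B}.
$$
In both cases $T$ is a term with between $1$ and $l$ literals. We measure a derivation by its number of leaves. We write \tReslog when $l$ is poly-logarithmic in the number of variables.

\medskip

\textbf{Notes on the definition}: when we build \Res derivations we use weakening and the clauses $x\vee\neg x$ free of charge. They can be removed from a refutation with no increase in size or width. To do so, go through the lines in order, discard the tautologies, and replace every other line by a subclause derived by resolution alone.

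\medskip

We use two published results. The first is the converse simulation.

\begin{fact}[{\cite[Lemma 2]{lau13}}]\label{fact:conv}
A CNF with a \Res refutation of width $w$ and size $S\geq1$ has a $\tRes{w}$ refutation with $O(S)$ leaves.
\end{fact}

The second, which sharpens a bound of~\cite{bi13}, is needed only for the lower bounds.

\begin{fact}[\cite{bt16}]\label{fact:bt}
For every $\delta>0$ there is a constant $\kappa\geq4$ such that, for all large enough $r$, some unsatisfiable $\kappa$-CNF $H$ on $r$ variables has $W(H)\geq(1-\delta)r$.
\end{fact}

\section*{Main statement}

The equivalence of~\cite{lau13} holds in the following stronger form.

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$. Let $F$ be a $k$-CNF on $N$ variables, with $k$ poly-logarithmic in $N$, and let $L$ be at most quasi-polynomial in $N$. If $F$ has a \tReslog refutation with $L$ leaves, then it has a \Res refutation of poly-logarithmic width and size at most $L^{1+\varepsilon}\,\mathrm{polylog}(N)$. Conversely, a \Res refutation of poly-logarithmic width and size $L$ gives a \tReslog refutation with $O(L)$ leaves.
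\end{theorem}

The degree of the poly-logarithmic bound on width depends on $\varepsilon$. The second half of the theorem is Fact~\ref{fact:conv}. The first half is item (a) of the next theorem with $c=\max\{2,l^{1/\varepsilon}\}$.

\begin{theorem}\label{thm:upper}
Let $l\geq4$, let $F$ be a $k$-CNF with a $\tRes{l}$ refutation with $L$ leaves, and put $K=\max\{k,l\}$. Then $F$ has a \Res refutation
\begin{enumerate}
\item[(a)] of width at most $K+c\,l\log L$ and size at most $KL^{1+\log l/\log c}$, for every $c\geq2$;
\item[(b)] of width at most $K+\dfrac{l\log L}{\log c}$ and size at most $KL^{1+c\log l}$, for every $c\geq2$ with $c\log c\leq l$;
\item[(c)] of width at most $K+\dfrac{l\log L}{\log l-\log\log l}$.
\end{enumerate}
\end{theorem}

For large parameters, neither the exponent in (a) nor the width in (b) and (c) can be lowered by a constant factor.

\begin{theorem}\label{thm:lower}
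For every $0<\varepsilon<1/2$ there is $\gamma$ such that the following holds for all integers $l,c\geq\gamma$ and $L\geq(cl)^{\gamma}$. For each item below there is a $3$-CNF that has a $\tRes{l}$ refutation with at most $L$ leaves, and for which
\begin{enumerate}
\item[(a)] every \Res refutation of width at most $l+c\,l\log L$ has size at least $L^{(1-\varepsilon)(1+\log l/\log c)}$;
\item[(b)] every \Res refutation of width at most $(1-\varepsilon)\dfrac{l\log L}{\log c}$ has size greater than $l\,L^{1+c\log l}$;
\item[(c)] every \Res refutation has width greater than $(1-\varepsilon)\dfrac{l\log L}{\log l}$.
\end{enumerate}
\end{theorem}

Taking $c$ to be a large constant in Theorem~\ref{thm:lower}(a), we see that width $O(l\log L)$ can force size $L^{\Omega(\log l)}$. So Theorem~\ref{thm:main} cannot be obtained within the width bound of~\cite{lau13}.

The two items (a) also determine the exact exponent in the poly-logarithmic setting. Fix $a>0$ and $b>a+1$, let $l=\lceil\log^{a}L\rceil$, and take $c=\Theta(\log^{b-a-1}L)$. The worst-case size needed to simulate $\tRes{l}$ refutations of $3$-CNFs with at most $L$ leaves in width $\log^{b}L$ is then
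$$
L^{\frac{b-1}{b-a-1}\pm o(1)}\qquad\text{as $L\to\infty$.}
$$
For these parameters the hard formulas have $\mathrm{polylog}(L)$ variables. Padding them to $N=L$ variables shows that $L^{1+\varepsilon}$ cannot be replaced by $L^{1+o(1)}$ in Theorem~\ref{thm:main}.

\section*{Proof of the short and narrow \Res simulation}

One way of eliminating a cut adds up to $l$ literals to the clauses derived from one premise. The other adds a single literal to the clauses derived from the opposite premise, but repeats that derivation up to $l$ times. A threshold $p$ decides between them.

\begin{lemma}\label{lmm:sim}
Let $0<p<1$, and put $K=\max\{k,l\}$,
$$
\lambda=\max\left\{\frac{l}{\log\frac1{1-p}},\ \frac1{\log\frac1p}\right\},\qquad \eta=\frac{\log l}{\log\frac1p}.
$$
A $k$-CNF $F$ with a $\tRes{l}$ refutation with $L$ leaves has a \Res refutation of width at most $K+\lambda\log L$ and size at most $KL^{1+\eta}$.
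\end{lemma}

\begin{proof}
We prove the following claim by induction on $L$. The lemma is the case where $D$ and $\Gamma$ are empty.
\begin{quote}
Let $D$ have a $\tRes{l}$ derivation from $F$ with $L$ leaves, and let $\Gamma$ be any clause. Then $\Gamma$ has a \Res derivation from $F$ and the \emph{hypotheses} $\{\Gamma\vee\neg U: U\text{ a term of }D\}$, of width at most $|\Gamma|+K+\lambda\log L$ and size at most $KL^{1+\eta}$.
\end{quote}

Suppose $L=1$. If $D=a_1\vee\cdots\vee a_s$ is a clause of $F$, resolve it with the hypotheses $\Gamma\vee\neg a_i$ in turn. If $D$ is the axiom for $T=a_1\wedge\cdots\wedge a_s$, resolve the hypothesis $\Gamma\vee\neg T$ with the hypotheses $\Gamma\vee a_i$ in turn. Either way we reach $\Gamma$ in at most $K$ steps and in width at most $|\Gamma|+K$.

Now let $D=A\vee B$ come from a cut on $T=a_1\wedge\cdots\wedge a_s$. Say that the derivation of $A\vee T$ has $L_0$ leaves and that of $B\vee\neg T$ has $L_1$ leaves, so $L_0+L_1=L$. We will apply the induction only to clauses that contain $\Gamma$. The hypotheses it requires for the terms of $A$ and $B$ are then weakenings of the given ones, so we only have to supply those for $T$ and for the literals $\neg a_i$.

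\bigskip

\textbf{($L_0>pL$)}: apply the induction to $B\vee\neg T$ and the clause $\Gamma\vee\neg T$. The hypothesis for $\neg a_i$ is $\Gamma\vee\neg T\vee a_i$, a weakening of $a_i\vee\neg a_i$. Since $L_1<(1-p)L$, we derive $\Gamma\vee\neg T$ in width at most
$$
|\Gamma|+l+K+\lambda\log L-\lambda\log\tfrac1{1-p}\leq|\Gamma|+K+\lambda\log L.
$$
This clause is the missing hypothesis for applying the induction to $A\vee T$ and $\Gamma$, which gives $\Gamma$ within the same width. The total size is at most $KL_1^{1+\eta}+KL_0^{1+\eta}\leq KL^{1+\eta}$.

\bigskip

\textbf{($L_0\leq pL$)}: for each $i\in[s]$ apply the induction to $A\vee T$ and the clause $\Gamma\vee a_i$. The hypothesis for $T$ is again a weakening of $a_i\vee\neg a_i$. We derive each $\Gamma\vee a_i$ in width at most
$$
|\Gamma|+1+K+\lambda\log L-\lambda\log\tfrac1p\leq|\Gamma|+K+\lambda\log L.
$$
These clauses are the missing hypotheses for applying the induction to $B\vee\neg T$ and $\Gamma$, which gives $\Gamma$ within the same width. As $p^{\eta}=1/l$, the total size is at most
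$$
lKL_0^{1+\eta}+KL_1^{1+\eta}\leq KL^{\eta}\,(l\,p^{\eta}L_0+L_1)=KL^{1+\eta}.
$$
This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the inequality $\log\frac1{1-1/c}\geq\frac1c$. For (a) take $p=1/c$, so that $\lambda\leq cl$ and $\eta=\log l/\log c$. For (b) take $p=1-1/c$, so that $\lambda\leq\max\{l/\log c,\,c\}=l/\log c$ and $\eta\leq c\log l$. Item (c) is item (b) with $c=l/\log l$.
\end{proof}

Theorem~\ref{thm:upper} also holds, with $2L$ in place of $L$, if $\tRes{l}$ has the usual additional rules. For weakening and $\wedge$-elimination, the hypotheses for the premise are weakenings of hypotheses for the conclusion. An $\wedge$-introduction can be replaced by one axiom and two cuts.

\section*{Proof of the \Res lower bounds}

The hard formulas come from a $\kappa$-CNF $H$ on variables $z_1,\ldots,z_r$, with $\kappa\geq4$, through two substitutions.

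\medskip

\textbf{The formula $H_n$}: each $z_i$ is represented by an order on $[n]$ together with a bit for each element, and its value is the bit of the first element. The variables are $y^i_v$ for $v\in[n]$, and $x^i_{u,v}$ (``$u$ precedes $v$'') for distinct $u,v\in[n]$. The \emph{order clauses} are
$$
\neg x^i_{u,v}\vee\neg x^i_{v,u}\qquad\text{and}\qquad\neg x^i_{u,v}\vee\neg x^i_{v,t}\vee x^i_{u,t}
$$
for each $i$ and all distinct indices in $[n]$. For each clause $C$ of $H$, on variables $\{z_i:i\in I\}$, and each choice of $(v_i)_{i\in I}\in[n]^I$, there is a \emph{main clause}
$$
C'\vee\bigvee_{i\in I}\ \bigvee_{u\neq v_i}x^i_{u,v_i},
$$
where $C'$ is $C$ with each $z_i$ renamed to $y^i_{v_i}$. Up to renaming, $H_1$ is $H$.

\textbf{The formula $G[m]$}: each variable $z$ of a CNF $G$ is represented by a disjunction of $m$ new variables. In every clause, a literal $z$ is replaced by $z^{(1)}\vee\cdots\vee z^{(m)}$ and a literal $\neg z$ by one of the $\neg z^{(j)}$, in all possible ways. Up to renaming, $G[1]$ is $G$.

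\medskip

We will use $H_n[m]$, whose clauses have at most $\kappa nm$ literals. Both substitutions are analysed in the following setting. The variables of a CNF $F$ are partitioned into blocks, one for each variable $z$ of a CNF $G$. Some total assignments to each block are called \emph{admissible}. Each of them has a \emph{value} in $\{0,1\}$, and both values occur in every block.

For a clause $C$, let $V_z(C)$ be the set of values of the admissible assignments to block $z$ that falsify all literals of $C$ in that block. Call $C$ \emph{alive} if no $V_z(C)$ is empty. In that case its \emph{projection} $C^*$ is the clause consisting of $z$ whenever $V_z(C)=\{0\}$, and of $\neg z$ whenever $V_z(C)=\{1\}$.

\begin{lemma}\label{lmm:proj}
Suppose that the projection of every alive clause of $F$ contains a clause of $G$. Then every \Res refutation of $F$ has an alive clause $C$ with $|C^*|\geq W(G)$.
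\end{lemma}

\begin{proof}
We derive from $G$ the projections of the alive clauses, in order, in width $\max_C|C^*|$. This suffices because the empty clause is alive and its projection is empty. Initial clauses are covered by the assumption.

Let an alive clause $C$ be obtained by resolving on a variable of block $z$. For $b\in V_z(C)$, take an admissible assignment of value $b$ that falsifies $C$ on this block. It also falsifies one of the two premises on this block; call that premise $C_b$. Then $b\in V_z(C_b)$, and $V_{z'}(C_b)\supseteq V_{z'}(C)$ for every $z'\neq z$. So $C_b$ is alive, and $C_b^*$ is contained in $C^*\vee z$ if $b=0$, and in $C^*\vee\neg z$ if $b=1$.

If $V_z(C)=\{b\}$, then $C^*$ is a weakening of $C_b^*$. If $V_z(C)=\{0,1\}$, then $C^*$ is a weakening of $C_0^*$, of $C_1^*$, or of their resolvent on $z$.
\end{proof}

\begin{lemma}\label{lmm:order}
$W(H_n)\geq n\,W(H)$.
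\end{lemma}

\begin{proof}
The block of $z_i$ consists of the variables with superscript $i$. An assignment to it is admissible if the $x^i_{u,v}$ describe a strict linear order. Its value is $y^i_v$, where $v$ is the first element. No order clause is alive, and a main clause projects to the clause of $H$ it came from. By Lemma~\ref{lmm:proj} it is enough to show that an alive clause $C$ with fewer than $n$ literals in the block of $z_i$ has $V_{z_i}(C)=\{0,1\}$.

Take an admissible assignment that falsifies $C$ on this block. Charge a literal of $C$ on $y^i_v$ to $v$, and charge a literal on $x^i_{u,v}$ to whichever of $u,v$ comes later in the order. Some element $v$ receives no charge. Moving $v$ to the front of the order and setting $y^i_v$ arbitrarily changes no variable of $C$. Hence both values are possible.
\end{proof}

\begin{lemma}\label{lmm:or}
Let $m\geq4$, $d=\lceil1+\ln m\rceil$ and $\theta=m/d$. Every \Res refutation of $G[m]$ of width $w$ has at least $\theta^{\,W(G)-w/m}$ clauses.
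\end{lemma}

\begin{proof}
Note that $\theta>1$. For each variable $z$ of $G$ independently, let $J_z$ be the set of outcomes of $d$ independent uniform samples from $[m]$. An assignment to $z^{(1)},\ldots,z^{(m)}$ is admissible if $z^{(j)}=0$ for all $j\notin J_z$, and its value is the disjunction of its bits. An alive clause of $G[m]$ projects to the clause of $G$ it came from, so Lemma~\ref{lmm:proj} applies for every outcome of the sampling.

Put $Y_C=\theta^{|C^*|}$ if $C$ is alive, and $Y_C=0$ otherwise. The sum of $Y_C$ over the refutation is always at least $\theta^{W(G)}$. So it suffices to prove $\mathbb{E}[Y_C]\leq\theta^{|C|/m}$. We have $Y_C=\prod_zY_{C,z}$, where $Y_{C,z}$ is $0$, $\theta$ or $1$ according to whether $V_z(C)$ has $0$, $1$ or $2$ elements. These factors are independent.

If $C$ contains some $\neg z^{(j)}$, then $Y_{C,z}=0$ unless $j\in J_z$. Thus $\mathbb{E}[Y_{C,z}]\leq\theta d/m=1$.

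Otherwise $C$ has $\alpha m$ literals in block $z$, all positive, for some $0\leq\alpha\leq1$. Then $0\in V_z(C)$, and $1\notin V_z(C)$ exactly when all $d$ samples are indices of these literals. Hence
$$
\mathbb{E}[Y_{C,z}]=1+(\theta-1)\alpha^d\leq\theta^{\alpha}.
$$
The inequality is clear for $\alpha=0$. For $\alpha>0$ let $g(\alpha)=\ln(\theta^\alpha-1)-d\ln\alpha$ and $t=\alpha\ln\theta$. Then $\alpha g'(\alpha)=t+\frac{t}{e^t-1}-d\leq t+1-d\leq0$, so $g(\alpha)\geq g(1)$, which is the inequality.

Multiplying over all blocks gives $\mathbb{E}[Y_C]\leq\theta^{|C|/m}$.
\end{proof}

\section*{Proof of the $\tRes{l}$ upper bound}

We describe the refutations of $H_n[m]$ by \emph{query trees}. These are binary trees in which every internal vertex asks whether some term with between $1$ and $l$ literals is true. A term is \emph{refuted} at a vertex if it was answered ``no'' on the path from the root, or if it is a literal $\neg a$ where $a$ belongs to a term answered ``yes'' on that path. A leaf is \emph{closed} if all the terms of some clause of $F$, or of some axiom, are refuted there.

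\begin{lemma}\label{lmm:tree}
If $F$ has a query tree with $L$ leaves, all closed, then it has a $\tRes{l}$ refutation with at most $L$ leaves.
\end{lemma}

\begin{proof}
Allow a set $\Phi$ of terms to count as refuted everywhere. We show by induction on $L$ that some DNF contained in $\Phi$ has a derivation with at most $L$ leaves. The lemma is the case $\Phi=\emptyset$. For $L=1$ the claim is the definition of a closed leaf.

Suppose the root asks $T$. The ``yes'' subtree gives a DNF $D_1\subseteq\Phi\cup\{\neg a:a\in T\}$. Let $T'=\{a\in T:\neg a\in D_1\}$. If $T'$ is empty we are done. Otherwise, the leaves of the ``no'' subtree are closed with respect to $\Phi\cup\{T\}$, and they remain closed with respect to $\Phi\cup\{T'\}$. Indeed, if $T'\neq T$ then $T$ has at least two literals, so it can help to close a leaf only through the axiom $T\vee\neg T$, and there we may use $T'\vee\neg T'$ instead. The ``no'' subtree therefore gives a DNF $D_0\subseteq\Phi\cup\{T'\}$. Either $D_0\subseteq\Phi$, or a cut on $T'$ between $D_0$ and $D_1$ gives a DNF contained in $\Phi$.
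\end{proof}

\begin{lemma}\label{lmm:short}
Let $H$ be an unsatisfiable $\kappa$-CNF on $r$ variables, with $\kappa\geq4$. Suppose $(n-1)m\leq l$ and put $\beta=n(\lceil m/l\rceil+1)$. Then $H_n[m]$ has a $\tRes{l}$ refutation with at most $2(l+1)^{\kappa}\beta^r$ leaves.
\end{lemma}

\begin{proof}
We build a query tree with closed leaves. Say that a variable $q$ of $H_n$ is \emph{set to $0$} if all the literals $q^{(j)}$ are refuted, and \emph{set to $1$} if some $\neg q^{(j)}$ is refuted. A branch can be closed as soon as a variable is set to both values, or the values set falsify a clause of $H_n$. Let $Z(q)=\bigwedge_{j\in[m]}\neg q^{(j)}$. A ``yes'' to a term containing $Z(q)$ sets $q$ to $0$.

To \emph{open} a refuted term of negative literals, ask its literals one at a time until the first ``no''. This makes at most $l+1$ branches. The branch with no such answer is closed by the axiom for the term. On each other branch some variable of $H_n$ underlying the term is set to $1$.

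The tree has $r$ stages, and stage $i$ finds a value for $z_i$. We omit the superscript $i$. For $1\leq v\leq j\leq n$ let
$$
M(j,v)=\bigwedge_{u\in[j]\setminus\{v\}}Z(x_{u,v}),
$$
which has at most $(n-1)m\leq l$ literals. Ask these terms in order of decreasing $j$, until some $M(j,v)$ is answered ``yes''. The empty term $M(1,1)$ counts as answered ``yes'' without a query.

\bigskip

\textbf{($j<n$)}: the variables $x_{u,v}$ with $u\in[j]\setminus\{v\}$ are set to $0$, and both $M(j+1,v)$ and $M(j+1,j+1)$ are refuted. Open $M(j+1,v)$. Every branch closes, except those that set $x_{j+1,v}$ to $1$. On these, open $M(j+1,j+1)$, so that each remaining branch sets some $x_{u,j+1}$ with $u\leq j$ to $1$. If $u=v$, the clause $\neg x_{v,j+1}\vee\neg x_{j+1,v}$ is falsified. If $u\neq v$, the clause $\neg x_{u,j+1}\vee\neg x_{j+1,v}\vee x_{u,v}$ is falsified. Over all pairs $(j,v)$, this case gives at most $n^2(l+1)^2\leq(l+1)^4$ leaves, all closed.

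\bigskip

\textbf{($j=n$)}: put $v_i=v$. Split $Z(y_v)$ into $\lceil m/l\rceil$ terms of at most $l$ literals, and ask them until the first ``no''. If all answers are ``yes'', then $y_v$ is set to $0$ and we record $z_i=0$. Otherwise we record $z_i=1$, and leave the refuted term unopened. Over all $v$, this case gives $\beta$ branches, which go on to the next stage.

\bigskip

After stage $r$ there are $\beta^r$ branches left. On each of them the recorded values falsify a clause $C$ of $H$. For every variable of $C$ recorded as $1$, open the term that was left unopened. This gives at most $(l+1)^\kappa$ leaves. Each is closed by an axiom or falsifies the main clause given by $C$ and the elements $v_i$.

The stages are run $1+\beta+\cdots+\beta^{r-1}\leq\beta^r$ times in all. So the tree has at most $\beta^r\big((l+1)^4+(l+1)^\kappa\big)$ leaves, and Lemma~\ref{lmm:tree} applies.
\end{proof}

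\section*{Proof of the reduction to $3$-CNF}

The usual way of splitting wide clauses introduces extension variables, and these could make narrow refutations shorter. We prevent this by splitting every wide clause in many copies, of which only one needs to be in force.

\begin{lemma}\label{lmm:three}
For every $k$-CNF $F$ with $k\geq4$ there is a $3$-CNF $\widehat F$ such that
\begin{enumerate}
\item[(i)] every clause of $F$ has a tree-like \Res derivation from $\widehat F$ with at most $9k^2$ leaves;
\item[(ii)] if $\widehat F$ has a \Res refutation of width $w$ and size $S$, then $F$ has one of width at most $w+k$ and size at most $kS$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{chain} on variables $u_1,\ldots,u_s$ consists of the clauses $\neg t_{i-1}\vee u_i\vee t_i$ for $i\in[s]$. Here $t_1,\ldots,t_{s-1}$ are fresh variables, and the literals $\neg t_0$ and $t_s$ are omitted. For $p\in[s]$, let $\sigma_p$ be the assignment in which $u_i=1$ exactly for $i=p$, and $t_i=1$ exactly for $i<p$. The chain is satisfied by every $\sigma_p$ and by the all-ones assignment.

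The formula $\widehat F$ keeps the clauses of $F$ with at most three literals. Every other clause $C=a_1\vee\cdots\vee a_s$ is called \emph{wide}, and is replaced by the following clauses, whose new variables are private to $C$:
\begin{itemize}
\item a \emph{selector} chain on $g_1,\ldots,g_{3k}$;
\item for each $e\in[3k]$, a chain on $u_{e,1},\ldots,u_{e,s}$, called \emph{copy} $e$ of $C$;
\item the \emph{links} $\neg g_e\vee\neg u_{e,i}\vee a_i$, for $e\in[3k]$ and $i\in[s]$.
\end{itemize}
Copy $e$ and its links give $\neg g_e\vee C$ with $2s$ leaves. The selector gives $g_1\vee\cdots\vee g_{3k}$ with $3k$ leaves. So $C$ is derived with at most $6k^2+3k\leq9k^2$ leaves, which proves (i). For (ii), fix a refutation of $\widehat F$ of width $w$ and size $S$.

\bigskip

\textbf{Choosing a restriction}: define a random restriction $\rho$, independently for each wide clause $C$. Pick $e\in[3k]$ uniformly and assign the selector by $\sigma_e$. Leave copy $e$ unassigned and call it \emph{free}. Assign each other copy independently by $\sigma_1$, $\sigma_2$ or all ones, each with probability $1/3$. Every literal on a variable of a copy is satisfied by at least one of these three assignments.

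For a clause $E$, put $X_E=0$ if $\rho$ satisfies $E$. Otherwise put $X_E=k^f$, where $f$ is the number of free copies that have a variable in $E$. Then $X_E$ is a product of independent factors, one for each wide clause $C$, obtained by applying the same definition to the literals of $E$ on the new variables of $C$. If $E$ mentions $j$ copies of $C$, the expectation of this factor is at most
$$
\Big(\frac23\Big)^{j}+\frac{j}{3k}\Big(\frac23\Big)^{j-1}k=\Big(\frac23\Big)^{j}\Big(1+\frac j2\Big)\leq1.
$$
So we can fix $\rho$ such that the sum of $X_E$ over the $S$ inferred clauses is at most $S$.

\bigskip

\textbf{Building the refutation of $F$}: a \emph{placement} $\pi$ for a clause $E$ picks a position $\pi(C)\in[|C|]$ for each wide clause $C$ whose free copy is mentioned in $E$. We require that $\rho$, together with the assignments $\sigma_{\pi(C)}$ to these copies, falsifies all literals of $E$ on new variables. There are at most $X_E$ placements.

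Let $E^\pi$ consist of the literals of $E$ on variables of $F$ and, for each such $C$, the negation of the literal of $C$ in position $\pi(C)$. Then $|E^\pi|\leq|E|\leq w$. We derive all the clauses $E^\pi$ from $F$, following the order of the refutation.

An initial clause that has a placement is either a clause of $F$, and then $E^\pi=E$, or a link of a free copy, and then $E^\pi$ has the form $a_i\vee\neg a_i$. Now let $E$ be inferred by resolving on $x$, and let $\pi$ be a placement for $E$.
\begin{itemize}
\item Suppose $x$ is a variable of $F$. Then $\pi$ restricts to placements for both premises, and $E^\pi$ follows by one resolution step and weakening.
\item Suppose $x$ is assigned by $\rho$, or lies in a free copy mentioned in $E$. Then $\rho$ and $\pi$ falsify $x$ or $\neg x$. So $\pi$ restricts to a placement for the premise containing that literal, and $E^\pi$ follows by weakening.
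\item Suppose $x$ lies in the free copy of $C=a_1\vee\cdots\vee a_s$, and $E$ does not mention this copy. For each $p\in[s]$ extend $\pi$ by $\pi(C)=p$. As in the previous case, $E^\pi\vee\neg a_p$ follows by weakening. Resolving $C$ with these clauses gives $E^\pi$ in at most $k$ steps and in width at most $w+k$.
\end{itemize}
The total size is at most $kS$. The empty clause with its empty placement gives the empty clause, so we have a refutation of $F$.
\end{proof}

\section*{Proof of optimality}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\delta=\varepsilon/10$ and take $\kappa$ from Fact~\ref{fact:bt}. All estimates below hold once $\gamma$ is large enough in terms of $\varepsilon$. For each item we will choose $n,m\geq1$ with $(n-1)m\leq l$ and $nm\leq(cl)^2$. Given these, let
$$
k=\kappa nm,\qquad\beta=n(\lceil m/l\rceil+1),\qquad R=\frac{\log L}{\log\beta},\qquad r=\lfloor(1-\delta)R\rfloor.
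$$
Since $\beta\leq(cl)^3$ and $L\geq(cl)^\gamma$, we have $R\geq\gamma/3$ and $18k^2(l+1)^\kappa\leq L^\delta$. Let $H$ be the formula on $r$ variables given by Fact~\ref{fact:bt}. Then
$$
W(H)-\kappa\geq(1-2\delta)R-1-\kappa\geq(1-3\delta)R.
$$
Our $3$-CNF is $\widehat F$, where $F=H_n[m]$. By Lemmata~\ref{lmm:short} and~\ref{lmm:three}(i), it has a $\tRes{l}$ refutation with at most $18k^2(l+1)^\kappa\beta^r\leq L$ leaves.

Suppose that $\widehat F$ has a \Res refutation of width $w$ and size $S$. By Lemma~\ref{lmm:three}(ii), $F$ has one of width at most $w+\kappa nm$, with at most $2kS+1\leq L^\delta S$ clauses. Lemmata~\ref{lmm:order} and~\ref{lmm:or} now give
\begin{align}
w&\geq(1-3\delta)\,nR&&\text{if $m=1$,}\label{eq:width}\\
\log S&\geq\Big((1-3\delta)\,nR-\frac wm\Big)\log\theta-\delta\log L&&\text{if $m\geq4$,}\label{eq:size}
\end{align}
where $\theta=m/\lceil1+\ln m\rceil$. We start with the last item.

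\bigskip

\textbf{(c)}: take $n=l$ and $m=1$, so that $\beta=2l$. By~(\ref{eq:width}),
\begin{equation}\label{eq:c}
w\geq(1-3\delta)\frac{l\log L}{1+\log l}\geq(1-4\delta)\frac{l\log L}{\log l}.
\end{equation}

\bigskip

\textbf{(a)}: take $n=1$ and $m=l\lceil c^{1+\delta}\rceil$. Then $\log\beta\leq(1+2\delta)\log c$ and $\theta\geq(cl)^{1-\delta}$. If $w\leq l+cl\log L$, then $w/m\leq2c^{-\delta}\log L\leq\delta R$. By~(\ref{eq:size}),
$$
\frac{\log S}{\log L}\geq\frac{(1-4\delta)(1-\delta)}{1+2\delta}\cdot\frac{\log(cl)}{\log c}-\delta\geq(1-8\delta)\Big(1+\frac{\log l}{\log c}\Big).
$$

\bigskip

\textbf{(b)}: if $c\geq l^{1-2\delta}$, use the formula of item (c). By~(\ref{eq:c}) it needs width at least $(1-6\delta)\,l\log L/\log c$, so it has no refutation of the stated width at all.

Otherwise take $n=\lceil c^{1+\delta}\rceil\leq2l^{1-\delta}$ and $m=\lfloor l/n\rfloor$. Then $m\geq(1-\delta)l/n$ and $\theta\geq l^{\delta/2}$. Also $\beta=2n$, so $\log\beta\leq(1+2\delta)\log c$. If $w\leq(1-\varepsilon)\,l\log L/\log c$, then
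$$
\frac wm\leq\frac{(1-10\delta)(1+2\delta)}{1-\delta}\,nR\leq(1-7\delta)\,nR.
$$
By~(\ref{eq:size}),
$$
\frac{\log S}{\log L}\geq\frac{2\delta^2n\log l}{\log\beta}-\delta\geq\frac{\delta^2c^{\delta}}{\log c}\cdot c\log l-\delta>2+c\log l.
$$
Since $L\geq l$, this gives $S>l\,L^{1+c\log l}$.
\end{proof}

\end{document}
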